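\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rl}{\underline{\rho}}
\newcommand{\rh}{\overline{\rho}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\im}{\mathbf{i}}
\DeclareMathOperator{\Var}{Var}

\title{Discount-Rate Dispersion and Global Uniqueness in HARA Economies with Many Dates}
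\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider complete-market exchange economies with any horizon and any finite number of patience types. Types share beliefs and a HARA Bernoulli utility of curvature $\gamma>2$, and consumption ranges over the domain of that utility. Growth-adjusted discount rates are positive and bounded away from zero. Their dispersion is measured by a number $R$, which for constant rates is the ratio of the largest to the smallest.

We first prove that equilibrium is globally unique, however the aggregate endowment is distributed, whenever $(\gamma-2)(R-1)^2\le\gamma R$. Aggregate risk and random discount factors are allowed. With CRRA utility and aggregate growth of at least two percent per period, this covers all discount factors in $[0.871,1]$ at every $\gamma>2$.

We then study deterministic economies with constant discount factors and a constant growth rate of the HARA-shifted aggregate endowment. The dispersion $R^*(\gamma)$ at which multiplicity becomes possible is finite for every $\gamma>2$, and
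\[
R^*(\gamma)\sim 8\varphi^5\,\frac{\gamma}{(\log\gamma)^2}\quad\text{as }\gamma\to\infty,
\qquad \varphi=\frac{1+\sqrt5}{2}.
\]
In this class, therefore, sufficiently high curvature restores uniqueness. The threshold is attained asymptotically by three-type economies with endowments sorted by patience, the condition that guarantees uniqueness when there are two dates.
\end{abstract}

\section{Introduction}\label{sec:intro}

Dynamic models often give consumers a common period utility and let them differ in patience and in the timing of income. Competitive equilibrium then determines a path of interest rates and a distribution of wealth. These predictions are unambiguous only if the equilibrium is unique. The classical sufficient conditions are restrictive in this setting. They require relative risk aversion of at most one \citep{Dana1993}, identical homothetic preferences, or homothetic preferences with proportional endowments \citep{Eisenberg1961,Chipman1974}. \citet{TodaWalsh2024} survey these conditions and their successors.

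Much of what is known about heterogeneous patience concerns two dates. \citet{GeanakoplosWalsh2018} prove uniqueness for identical endowments and a common utility with nonincreasing absolute risk aversion. For CRRA utility they also allow sorted endowments, under which more patient types own more of the early good and less of the late one. They suggest that uniqueness should persist when heterogeneity is not too great. For HARA utility, \citet{LoiMatta2022} allow arbitrary endowments when $\gamma\le I/(I-1)$, where $I$ is the number of types. They reach high curvature through sorting, for two types in \citep{LoiMatta2024} and for any number of types in \citep{LoiMatta2026}. The last paper is our starting point. It leads to two questions. Does sorting still give uniqueness when there are more dates? And what can replace it at high curvature?

Two recent papers treat many goods. \citet{Wang2026} proves uniqueness when the horizon is long, a common discount factor is close to one, and equilibria satisfy a diversification condition. \citet{CaoWang2026} prove uniqueness in finite CES economies when
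\[
\frac1\gamma>\frac{\tau_B(\tau_E+\tau_B)}{1+\tau_B^2},
\]
where $\tau_B,\tau_E\in[0,1]$ are the Birkhoff coefficients of the taste and endowment matrices. Differences in patience compound over time. Hence $\tau_B$ tends to one with the horizon as soon as two constant discount factors differ, and this condition eventually fails for every $\gamma>2$. Our conditions are stated in terms of per-period rates and do not involve the horizon.

\medskip
\noindent\textbf{Main contribution.}
Markets are complete, and types share beliefs and a HARA utility with $\gamma>2$. Consumption ranges over the domain of this utility. Growth always refers to the aggregate endowment after the HARA shift, which is zero in the CRRA case. If the growth factor is $G$, a type with discount factor $\beta_i$ has the effective discount rate
\[
\rho_i=-\log\beta_i+(\gamma-1)\log G .
\]
Suppose these rates are positive and let $R=\max_i\rho_i/\min_i\rho_i$. Definition~\ref{def:R} extends $R$ to random growth and random discount factors. Theorem~\ref{thm:criterion} shows that equilibrium is unique if
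\begin{equation}\label{eq:condition}
(\gamma-2)(R-1)^2\le\gamma R .
\end{equation}
The number of types, the horizon and the distribution of endowments are arbitrary. In particular, $R\le\varphi^2\simeq2.618$ suffices at every $\gamma>2$, where $\varphi$ is the golden ratio.

We next ask how much dispersion multiplicity actually requires. Consider deterministic economies with constant discount factors, constant growth and positive effective rates. Let $R^*(\gamma)$ be the infimum of $R$ over those with several equilibria. Let $R^*_s(\gamma)$ be the same infimum restricted to sorted economies with three types. Theorem~\ref{thm:threshold} shows that $R^*(\gamma)$ is finite for every $\gamma>2$, and that
\begin{equation}\label{eq:asymptotic}
R^*(\gamma)\sim R^*_s(\gamma)\sim8\varphi^5\,\frac{\gamma}{(\log\gamma)^2}
\qquad\text{as }\gamma\to\infty .
\end{equation}
Thus, for a given dispersion, multiplicity in this class is confined to a bounded range of curvatures. Moreover, sorting does not raise the threshold to leading order. We also show that two-type economies in this class always have a unique equilibrium. Outside the class, sorting fails to give uniqueness already with three dates, at every $\gamma>2$.

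The proofs use the welfare-weight method of \citet{Negishi1960} and index theory \citep{Dierker1972,KehoeLevine1985}. The key step towards \eqref{eq:condition} is a Hardy-type inequality on the event tree. The key step towards \eqref{eq:asymptotic} reduces singularity of the equilibrium Jacobian to an extremal problem for measures on $[0,1]$, uniformly in the number of types.

\medskip
\noindent\textbf{Organization.}
Section~\ref{sec:model} reduces equilibrium to finitely many equations. Section~\ref{sec:criterion} establishes \eqref{eq:condition}, and Section~\ref{sec:threshold} establishes \eqref{eq:asymptotic}. Section~\ref{sec:econ} interprets the results, and Section~\ref{sec:conclusion} lists what remains open.

\section{The economy and the transformed equilibrium equations}\label{sec:model}

\subsection{Primitives}

Goods are the nodes $n$ of a finite or infinite event tree with root $0$. Each node has finitely many immediate successors $n'$. Node $n$ has probability $\Pr(n)>0$, with $\Pr(0)=1$. In a deterministic economy the nodes are the dates $t=0,\ldots,T$, where $T\le\infty$. There are $I\ge2$ types, with preferences
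\[
U_i(x)=\sum_n\Pr(n)\,D_{in}\,u_H(x_n),
\qquad D_{i0}=1,\qquad D_{in'}=\beta_{in}D_{in}.
\]
Here $\beta_{in}>0$ is the discount factor of type $i$ at node $n$, and
\[
u_H(z)=\frac{(z+h)^{1-\gamma}}{1-\gamma},\qquad z>-h,\qquad h\ge0,\qquad\gamma>2 .
\]
Up to a positive factor, this is the HARA utility of \citep{LoiMatta2026}. As in the demand formula used there, consumption is restricted only by the domain of $u_H$. If $h>0$ and nonnegativity is imposed as well, our uniqueness results say that there is at most one interior equilibrium.

Type $i$ has endowment $e_{in}$. Set
\[
\eps:=\frac1\gamma,\qquad E_{in}:=e_{in}+h,\qquad E_n:=\sum_iE_{in},\qquad\theta_{in}:=\frac{E_{in}}{E_n}.
\]
We assume that $E_{in}\ge0$, that $E_n>0$, and that each type has $E_{in}>0$ at some node. Only shifted endowments matter below, so all examples may be read with $h=0$.

\begin{definition}[Dispersion]\label{def:R}
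The effective discount rate of type $i$ at a nonterminal node $n$ is
\[
\rho_{in}:=-\log\beta_{in}-\log\sum_{n'}\Pr(n'\mid n)\Big(\frac{E_{n'}}{E_n}\Big)^{1-\gamma}.
\]
Let $\rl:=\inf_{i,n}\rho_{in}$ and $\Delta:=\sup_{i,j,n}\log(\beta_{in}/\beta_{jn})$. When $\rl>0$ and $\Delta<\infty$, the dispersion of the economy is $R:=1+\Delta/\rl$.
\end{definition}

\begin{definition}[Sorting]\label{def:sorting}
A deterministic economy with constant discount factors $\beta_1<\cdots<\beta_I$ is sorted if, for all $i<j$, there is a date $\tau<T$ such that $e_{jt}\ge e_{it}$ for $t\le\tau$ and $e_{jt}\le e_{it}$ for $t>\tau$.
\end{definition}

With two dates, this is the condition of \citep{GeanakoplosWalsh2018,LoiMatta2026}. Our examples satisfy it in an extreme form: types own consecutive blocks of dates, and more patient types own earlier blocks.

Put $d_{in}:=\Pr(n)D_{in}(E_n/E_0)^{1-\gamma}$. Then
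\begin{equation}\label{eq:d}
d_{in'}=d_{in}\,e^{-\rho_{in}}\,q_{n'},
\end{equation}
where the numbers $q_{n'}>0$ do not depend on $i$ and sum to one over the successors of $n$. We always assume that the tree is finite or that $\rl>0$. In both cases $\sum_nd_{in}<\infty$.

An equilibrium consists of prices $P_n>0$, normalized by $\sum_nP_nE_n=1$, and a market-clearing allocation. Each type must have finite utility and maximize it subject to $\sum_nP_n(x_n+h)\le\sum_nP_nE_{in}$.

\subsection{Equilibrium in terms of initial shares}

Let $\Sigma$ be the open unit simplex of $\R^I$. For $\lambda\in\Sigma$ define
\[
L_n:=\sum_i\lambda_id_{in}^{\eps},\qquad
s_{in}:=\frac{\lambda_id_{in}^\eps}{L_n},\qquad
p_n:=L_n^\gamma,\qquad
\pi_n:=\frac{p_n}{\sum_kp_k},
\]
and
\[
C_i(\lambda):=\sum_n\pi_ns_{in},\qquad W_i(\lambda):=\sum_n\pi_n\theta_{in}.
\]
These are the shares of type $i$ in total expenditure and in total wealth. Since $\min_id_{in}\le p_n\le\max_id_{in}$, the maps $C,W:\Sigma\to\Sigma$ extend continuously to the closed simplex. There each $W_i$ is bounded away from zero, while $C_i=0$ when $\lambda_i=0$.

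\begin{proposition}[Equilibrium equations]\label{prop:equations}
Equilibria correspond one-to-one to the solutions $\lambda\in\Sigma$ of $C(\lambda)=W(\lambda)$, through $P_nE_n=\pi_n$ and $x_{in}+h=s_{in}E_n$.
\end{proposition}

\begin{proof}
In an equilibrium, let $\hat s_{in}=(x_{in}+h)/E_n$, $\hat p_n=P_nE_n/(P_0E_0)$ and $\lambda_i=\hat s_{i0}$. The first-order condition between nodes $0$ and $n$ is $\hat s_{in}=\lambda_i(d_{in}/\hat p_n)^\eps$. Summing over $i$ gives $\hat p_n=p_n$, and hence $\hat s_{in}=s_{in}$. The budget equalities are then $C=W$.

Conversely, a solution satisfies the first-order conditions, the budget equalities and market clearing. Utilities are finite because $d_{in}s_{in}^{1-\gamma}=\lambda_i^{-\gamma}p_ns_{in}$. Concavity gives optimality.
\end{proof}

We therefore call such a $\lambda$ an equilibrium. By strict concavity, distinct equilibria have distinct prices.

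\subsection{The Jacobian}

For a function $f$ on the nodes, write its averages over the spending and over the endowment of type $i$ as
\[
\sS_if:=\frac1{C_i}\sum_n\pi_ns_{in}f_n,\qquad
\sT_if:=\frac1{W_i}\sum_n\pi_n\theta_{in}f_n .
\]
For $a\in\R^I$ set
\[
v_n:=\sum_is_{in}a_i,\qquad \bar v:=\sum_n\pi_nv_n=\sum_iC_ia_i,\qquad(Ka)_i:=\sS_iv .
\]
The operator $K$ fixes constants and is self-adjoint for $\langle a,b\rangle=\sum_iC_ia_ib_i$. It is positive semidefinite, since $\langle a,Ka\rangle=\sum_n\pi_nv_n^2$.

Along the curve $\lambda_i(\tau)\propto\lambda_ie^{\tau a_i}$ we have, at $\tau=0$,
\[
\dot s_{in}=s_{in}(a_i-v_n),\qquad \dot\pi_n=\gamma\pi_n(v_n-\bar v).
\]
The bound on $p_n$ permits termwise differentiation, so
\begin{equation}\label{eq:derivatives}
\frac{\dot C_i}{C_i}=a_i+(\gamma-1)(Ka)_i-\gamma\bar v,
\qquad
\frac{\dot W_i}{W_i}=\gamma(\sT_iv-\bar v).
\end{equation}
At an equilibrium, $\dot C_i-\dot W_i=C_i(Ja)_i$, where
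\begin{equation}\label{eq:J}
(Ja)_i:=a_i+(\gamma-1)\sS_iv-\gamma\sT_iv .
\end{equation}
Note that $J\mathbf1=0$ and $\sum_iC_i(Ja)_i=0$. We write $\det J$ for the determinant of $J$ on $\R^I/\R\mathbf1$. It vanishes exactly when $Ja=0$ for some nonconstant $a$.

\begin{lemma}[Index]\label{lem:index}
An equilibrium exists. It is unique if $\det J>0$ at every equilibrium. It is not unique if $\det J<0$ at some equilibrium.
\end{lemma}

\begin{proof}
On the face $\lambda_i=0$, the $i$th components of $C-W$ and of $\lambda-\mathbf1/I$ are both negative. The linear homotopy between these maps has no boundary zero, so $C-W$ has degree one.

For $w\in\Sigma$, the map $\iota_w(a)=(w_i(a_i-w\cdot a))_i$ is an isomorphism from $\R^I/\R\mathbf1$ to the tangent space of $\Sigma$. By continuity, its orientation does not depend on $w$. At an equilibrium, $D(C-W)\circ\iota_\lambda=\iota_C\circ J$. The local degree is therefore the sign of $\det J$ whenever this is nonzero.
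\end{proof}

\section{A discount-rate criterion for uniqueness}\label{sec:criterion}

The following Hardy-type inequality compares the variation of $v$ across nodes with the variation of $a$ across types at a given node.

\begin{lemma}[Variance bound]\label{lem:hardy}
Suppose $\rl>0$ and $\Delta<\infty$. For $\lambda\in\Sigma$ and $a\in\R^I$, let $V_n:=\sum_is_{in}(a_i-v_n)^2$. Then
\[
\Var_\pi(v)\le\eps^2e^{-\rl/2}\,\frac{(R-1)^2}{R}\sum_n\pi_nV_n .
\]
\end{lemma}

\begin{proof}
At a nonterminal node $n$, define $r_n$ by $e^{-\eps r_n}=\sum_is_{in}e^{-\eps\rho_{in}}$, and put $y_i=e^{\eps(r_n-\rho_{in})}$. By \eqref{eq:d},
\[
\sum_{n'}\pi_{n'}=e^{-r_n}\pi_n,\qquad s_{in'}=s_{in}y_i .
\]
In particular, $v_{n'}$ is the same at all successors of $n$. The Cauchy--Schwarz inequality gives
\[
(v_{n'}-v_n)^2=\Big(\sum_is_{in}(a_i-v_n)(y_i-1)\Big)^2\le V_n\chi_n,
\qquad\chi_n:=\sum_is_{in}(y_i-1)^2 .
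\]

Subtract a constant from $a$ so that $v_0=0$, and let $S=\sum_n\pi_nv_n^2\ge\Var_\pi(v)$. Set $\rh=\rl+\Delta$ and $\kappa=\rl\,\rh/(\rl+\rh)\in(0,\rl)$. Apply $(v+z)^2\le v^2/\alpha+z^2/(1-\alpha)$ with $\alpha=e^{\kappa-r_n}$ to obtain
\[
e^{-r_n}v_{n'}^2\le e^{-\kappa}v_n^2+\frac{V_n\chi_n}{e^{r_n}-e^\kappa}.
\]
Multiply by $\pi_n$ and sum over nonterminal nodes. The left side sums to $S$, which is finite because $v$ is bounded. Hence
\begin{equation}\label{eq:S}
S\le\sum_{n\text{ nonterminal}}\pi_nV_n\,\frac{\chi_n}{(e^\kappa-1)(e^{r_n-\kappa}-1)} .
\end{equation}

It remains to bound the fraction. Let $x=r_n-\min_i\rho_{in}\in[0,\Delta]$ and $r=\rl+x\le r_n$. The $y_i$ have mean one and lie between $y_-=e^{-\eps(\Delta-x)}$ and $y_+=e^{\eps x}$. Averaging $(y_+-y_i)(y_i-y_-)\ge0$ and using $\eps\le1/2$, we get
\[
\chi_n\le(y_+-1)(1-y_-)\le\eps^2x(\Delta-x)e^{x/2}.
\]
Since $e^z-1\ge ze^{z/2}$ for $z\ge0$, the denominator in \eqref{eq:S} is at least $\kappa(r-\kappa)e^{r/2}$. Finally,
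\[
x(\Delta-x)=(r-\rl)(\rh-r)=\frac{\Delta^2}{\rl+\rh}\,(r-\kappa)-(r-2\kappa)^2 .
\]
The fraction is therefore at most $\eps^2e^{-\rl/2}\Delta^2/(\rl\,\rh)$, and $\Delta^2/(\rl\,\rh)=(R-1)^2/R$.
\end{proof}

\begin{theorem}[Uniqueness under bounded dispersion]\label{thm:criterion}
Let $\gamma>2$, $\rl>0$, $\Delta<\infty$ and $(\gamma-2)(R-1)^2\le\gamma R$. Then the equilibrium is globally unique. Moreover, $\Psi:=W\circ C^{-1}$ is well defined on $\Sigma$, and its iterates converge to the equilibrium wealth shares from every starting point.
\end{theorem}

\begin{proof}
By \eqref{eq:derivatives}, $C$ is a local diffeomorphism, because $\Id+(\gamma-1)K$ is positive definite. It is proper, because its extension maps the boundary of the simplex into itself. Thus $C$ is a covering of the simply connected set $\Sigma$, and hence a diffeomorphism.

Fix $\lambda\in\Sigma$. Let $a$ be a unit eigenvector of $K$ orthogonal to the constants, with eigenvalue $k$. Then $\Var_\pi(v)=k$ and $\sum_n\pi_nV_n=1-k$. Lemma~\ref{lem:hardy} and the hypothesis give $k\le c(1-k)$ with $0\le c<1/(\gamma(\gamma-2))$. Consequently
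\begin{equation}\label{eq:k}
0\le k<\frac1{(\gamma-1)^2},
\end{equation}
and so
\[
\big(1+(\gamma-1)k\big)^2-\gamma^2k=(1-k)\big(1-(\gamma-1)^2k\big)>0 .
\]
Now take any $a\ne0$ with $\bar v=0$. By \eqref{eq:derivatives}, Jensen's inequality and an expansion in eigenvectors,
\[
\sum_i\frac{\dot W_i^2}{W_i}\le\gamma^2\sum_n\pi_nv_n^2=\gamma^2\langle a,Ka\rangle
<\|a+(\gamma-1)Ka\|^2=\sum_i\frac{\dot C_i^2}{C_i}.
\]

Thus $\Psi$ strictly shortens nonzero tangent vectors in the metric $\sum_i\dot w_i^2/w_i$. The map $w\mapsto2\sqrt w$ identifies this metric with that of the positive orthant of a sphere, which is geodesically convex. Hence $\Psi$ strictly reduces the distance between distinct points and has at most one fixed point. By Lemma~\ref{lem:index} it has exactly one, $w^*$, and the equilibrium is $C^{-1}(w^*)$.

The iterates remain in a compact subset of $\Sigma$, and their distance from $w^*$ is nonincreasing. For any limit point $w$, the points $w$ and $\Psi(w)$ are therefore equally far from $w^*$. This forces $w=w^*$.
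\end{proof}

\begin{corollary}[Conditions valid at every $\gamma>2$]\label{cor:all}
The equilibrium is unique in each of the following cases.
\begin{enumerate}
\item[(i)] $\rl>0$ and $R\le\varphi^2$.
\item[(ii)] For some $G>1$, $E_{n'}\ge GE_n$ and $\beta_{in}\in[G^{-7},1]$ for all nodes, successors and types.
\end{enumerate}
\end{corollary}

\begin{proof}
In case (i), $(R-1)^2\le R$. In case (ii), $\rl\ge(\gamma-1)\log G$ and $\Delta\le7\log G$, so $R\le1+7/(\gamma-1)$. It suffices that $\gamma(\gamma-1)(\gamma+6)-49(\gamma-2)\ge0$. With $x=\gamma-2>0$, this expression is $x^3+(11x^2-23x+16)$, and the quadratic has negative discriminant.
\end{proof}

\begin{remark}[Ingredients of the proof]
The map $\Psi$ clears markets at given wealth shares and then revalues the endowments. The metric is the Fisher information metric, and the bound on $\dot W$ is its familiar monotonicity under Markov maps \citep{Cencov1982}. The largest $\sqrt k$ is the maximal correlation \citep{Renyi1959} between type and node under the expenditure distribution $\pi_ns_{in}$. Since $k<1$, inequality \eqref{eq:k} is restrictive only for $\gamma>2$, which is why we work in that range.
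\end{remark}

\subsection{A numerical illustration}

The largest dispersion allowed by Theorem~\ref{thm:criterion}, rounded down, is as follows.
\begin{center}
\begin{tabular}{lccccc}
\toprule
$\gamma$ & $2.5$ & $3$ & $4$ & $5$ & $10$\\
\midrule
$R$ & $6.85$ & $4.79$ & $3.73$ & $3.36$ & $2.90$\\
\bottomrule
\end{tabular}
\end{center}
Take CRRA utility with $\gamma=4$, growth of two percent, and discount factors ranging from $0.90$ to $0.99$. Then $\rl\simeq0.069$, $\Delta\simeq0.095$ and $R\simeq2.37$. The equilibrium is unique whatever the horizon and the individual income profiles. For $G=1.02$, the interval in Corollary~\ref{cor:all}(ii) contains $[0.871,1]$.

\section{The uniqueness threshold under balanced growth}\label{sec:threshold}

\begin{definition}[Balanced economy]\label{def:balanced}
An economy is balanced if it is deterministic, discount factors are constant, $E_t=E_0G^t$ for some $G>0$, and every $\rho_i=-\log\beta_i+(\gamma-1)\log G$ is positive. We denote by $R^*(\gamma)$ the infimum of the dispersions of balanced economies with curvature $\gamma$ and more than one equilibrium. The same infimum over sorted three-type economies is $R^*_s(\gamma)$.
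\end{definition}

In a balanced economy, $d_{it}=e^{-\rho_it}$ and the dispersion is $\max_i\rho_i/\min_i\rho_i$. We first show that $R^*(\gamma)$ is finite. We then prove matching bounds for large $\gamma$.

\subsection{Some bound on dispersion is necessary}

We use the following case of a theorem of \citet{Strassen1965}. Suppose two finitely supported real random variables $Y,V$ have equal means and $\mathbb E(Y-c)_+\le\mathbb E(V-c)_+$ for all $c$. Then they can be coupled so that $\mathbb E[V\mid Y]=Y$.

\begin{proposition}\label{prop:finite}
For every $\gamma>2$, some balanced economy with a finite horizon and a constant aggregate endowment has more than one equilibrium.
\end{proposition}

\begin{proof}
\emph{Step 1: the expenditure distribution.}
Take $N$ types and $N$ dates, and label both $1,\ldots,N$. Let $\rho_i=\gamma i/N$ and $\lambda_i\propto i^{\eps-1}e^{-i/N}$. With $\omega(x)=x^{\eps-1}e^{-x}$, set
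\[
B_t=\frac tN\sum_i\omega\Big(\frac{it}N\Big),\qquad
B_i'=\frac iN\sum_t\omega\Big(\frac{it}N\Big)B_t^{\gamma-1}.
\]
Direct substitution gives
\[
\pi_ts_{it}\propto\omega(it/N)B_t^{\gamma-1},\qquad\pi_t\propto B_t^\gamma/t,\qquad C_i\propto B_i'/i .
\]
The number $B_t$ is a right-endpoint Riemann sum of the decreasing function $\omega$. It lies in $[1/(2e),\Gamma(\eps)]$, where the lower bound comes from the terms with $it\le N$. It tends to $\Gamma(\eps)$ when $t\to\infty$ and $t/N\to0$. By dominated convergence, $B_i'\to\Gamma(\eps)^\gamma$ when $i\to\infty$ and $i/N\to0$. The $B_i'$ are also bounded above and away from zero.

Call an index central if it lies in $[\log N,N/\log N]$. Under $\pi_ts_{it}$, both indices are central with probability tending to one. Conditionally on a central $t$, or on a central $i$, the same Riemann sums show that $X=it/N$ converges in law to the density $\omega/\Gamma(\eps)$, uniformly in the conditioning index. Also, for fixed $\xi>0$, both $\xi\log i$ and $\xi\log t$ become uniform modulo $2\pi$. Indeed, with $\im=\sqrt{-1}$, the sum $\sum_{t\le N}t^{-1+\im k\xi}$ is bounded for each integer $k\ne0$.

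\emph{Step 2: an amplified direction.}
Let $\psi=\Gamma(\eps+\im\xi)/\Gamma(\eps)$, the limiting mean of $X^{\im\xi}$. Its modulus is continuous in $\xi$, equals one at zero and vanishes at infinity. Choose $\xi$ with $1/(\gamma-1)<|\psi|<1$. Then
\[
A:=\frac{\gamma|\psi|}{1+(\gamma-1)|\psi|^2}>1 .
\]
Put $y_i=\cos(\xi\log i)$ and $a=(\Id+(\gamma-1)K)^{-1}y$. Step~1 gives, with errors in mean square,
\[
\sum_is_{it}y_i=\operatorname{Re}\big(\psi(N/t)^{\im\xi}\big)+o(1),\qquad Ky=|\psi|^2y+o(1).
\]
The inverse defining $a$ has norm at most one, so $a=y/(1+(\gamma-1)|\psi|^2)+o(1)$. Hence
\[
\gamma v_t=A\cos\big(\xi\log(N/t)+\arg\psi\big)+o(1)
\]
in mean square. In addition, $\gamma\bar v=\bar y:=\sum_iC_iy_i$, and $\bar y\to0$.

\emph{Step 3: endowments.}
Fix $1<A'<A''<A$ and let $Y_i=\bar y+A'(y_i-\bar y)$. For large $N$ we have $|Y_i|\le A''$. Uniformly for $|c|\le A''$,
\[
\sum_t\pi_t(\gamma v_t-c)_+-\sum_iC_i(Y_i-c)_+
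\longrightarrow\mathbb E(A\cos\vartheta-c)_+-\mathbb E(A'\cos\vartheta-c)_+>0,
\]
where $\vartheta$ is a uniform angle. For $|c|>A''$, the left side is nonnegative by Jensen's inequality.

Fix a large $N$ and apply Strassen's theorem to $Y$ and $\gamma v$. Draw $i$ given $Y$ and, independently, $t$ given $\gamma v$. This gives a joint law $\pi_t\tilde\theta_{it}$ with marginals $C$ and $\pi$, under which $\gamma v_t$ has mean $Y_i$ given $i$. Define
\[
\theta_{it}=\tilde\theta_{it}/A'+(1-1/A')C_i>0 .
\]
With these endowment shares, $\lambda$ is an equilibrium and $\gamma\sT_iv=y_i$. Thus $Ja=0$.

\emph{Step 4: a second equilibrium.}
Let $\lambda_i'\propto\lambda_ie^{\tau a_i}$, with associated prices $\pi'$. Then $F:=C(\lambda')-W(\lambda')=O(\tau^2)$, while
\[
Z:=\sum_t\pi_t'(v_t-\bar v)=\tau\gamma\Var_\pi(v)+O(\tau^2),\qquad\Var_\pi(v)>0 .
\]
For small $\tau>0$, the numbers $\theta_{it}+F_i(v_t-\bar v)/Z$ are positive and sum to one over $i$. Using them as endowment shares leaves $W(\lambda)$ unchanged and adds $F$ to $W(\lambda')$. Both $\lambda$ and $\lambda'\ne\lambda$ are then equilibria.
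\end{proof}

\subsection{Price estimates at high curvature}\label{subsec:estimates}

Fix $\Lambda>0$. Let $R$ be large and put $\ell=\log R$. Consider a balanced economy with dispersion at most $R$ and curvature $\gamma\ge R\ell^2/\Lambda$, together with a point $\lambda\in\Sigma$. Constants in $O(\cdot)$ depend only on $\Lambda$, and $o(\cdot)$ refers to $R\to\infty$. In particular, all estimates are uniform in the horizon, the number of types and $\lambda$.

We change the unit of time. With $r=\sum_i\lambda_i\rho_i$, divide all rates by $r$ and multiply all dates by $r$. Dates now form a finite or infinite progression $0,r,2r,\ldots$, and
\[
\sum_i\lambda_i\rho_i=1 .
\]
Let $m=\min_i\rho_i\in[1/R,1]$ and $\delta=\eps Rm$. Then
\begin{equation}\label{eq:delta}
\eps\rho_i\le\delta,\qquad\eps\le\delta\le\Lambda m/\ell^2 .
\end{equation}

\begin{lemma}[Price tails]\label{lem:tails}
For $0\le\tau\le2\ell$,
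\[
\sum_{t\ge\tau}\pi_t(1+t)^3e^{2\delta t}=O\big((1+\tau)^3e^{-\tau}\big).
\]
Moreover, $\bar t:=\sum_t\pi_tt\le1+O(\delta)$.
\end{lemma}

\begin{proof}
Regard $L_t=\sum_i\lambda_ie^{-\eps\rho_it}$ as a decreasing function of real $t\ge0$. Jensen's inequality and $e^{-x}\le1-x+x^2/2$ give
\[
e^{-t}\le p_t\le\min\big\{e^{-t+\delta t^2/2},\,e^{-mt}\big\}.
\]
Hence $\pi_t\le p_t/Z$, where $Z=\sum_te^{-t}$. The law $e^{-t}/Z$ gives mass at most $e^{-x}$ to $[x,\infty)$. So the mean of a nondecreasing $f\ge0$ under this law is at most $\int_0^\infty f(t)e^{-t}dt$.

Let $t_*=1/(2\delta)$. For $\tau\le t\le t_*$ we have $\delta t^2/2\le2\Lambda+(t-\tau)/2$ and $e^{2\delta t}\le e$. These dates contribute to the first sum at most
\[
e^{1+2\Lambda}\int_\tau^\infty(1+t)^3e^{(t-\tau)/2-t}\,dt=O\big((1+\tau)^3e^{-\tau}\big).
\]
For $t\le t_*$ we also have $e^{\delta t^2/2}\le1+\frac12\delta t^2e^{t/4}$. These dates therefore contribute at most $1+O(\delta)$ to $\bar t$.

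For $t>t_*$ we have $p_t\le(p_{t_*}e^{-mt})^{1/2}\le e^{-3/(16\delta)}e^{-mt/2}$. By \eqref{eq:delta},
\[
(1+t)^3e^{2\delta t-mt/2}=O(m^{-3})e^{-mt/4}.
\]
Grouping consecutive dates in blocks of $\lceil4/m\rceil$ gives $\sum_te^{-mt/4}\le\lceil4/m\rceil Z$. Since $m\ge\delta$, the dates beyond $t_*$ contribute $O(\delta^{-4}e^{-3/(16\delta)})$ to either sum. This is both $O(\delta)$ and $O(e^{-2\ell})$.
\end{proof}

Set $g_t:=t/L_t$. We have $t\le g_t\le te^{\delta t}$ and $e^{-\delta t}\le s_{it}/\lambda_i\le e^{\delta t}$. Lemma~\ref{lem:tails} with $\tau=0$ therefore gives, uniformly in $i$,
\begin{equation}\label{eq:spending}
C_i=\lambda_i(1+O(\delta)),\qquad
\sS_ig=\bar t+O(\delta),\qquad
\sS_i(gt^k)=O(1)\quad(k=0,1,2).
\end{equation}

\subsection{Uniqueness below the threshold}

\begin{lemma}[An extremal problem]\label{lem:extremal}
Let $\nu$ be a finite measure on $[0,1]$, and let $c\ge0$ satisfy $\int x^2d\nu\le c\int x\,d\nu$. Then
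\[
Q:=\int x(x-c)_+\,d\nu\le\varphi^{-5}\,\nu\big((0,1]\big).
\]
\end{lemma}

\begin{proof}
The hypothesis says that $Q\le\int x(c-x)_+d\nu$. We may assume $Q>0$, which forces $0<c<1$. Then $Q\le(1-c)\,\nu((c,1])$ and $Q\le\frac14c^2\nu((0,c))$. Therefore
\[
Q\Big(\frac1{1-c}+\frac4{c^2}\Big)\le\nu\big((0,1]\big).
\]
The bracket is convex in $c$. Its derivative vanishes at $c=2\varphi^{-2}$, where $1-c=\varphi^{-3}$. Its minimum is $\varphi^3+\varphi^4=\varphi^5$.
\end{proof}

\begin{proposition}\label{prop:below}
Let $0<\Lambda<8\varphi^5$. For all sufficiently large $R$, every balanced economy with dispersion at most $R$ and $\gamma\ge R(\log R)^2/\Lambda$ has a unique equilibrium.
\end{proposition}

\begin{proof}
It suffices to show that $\det J\ne0$ at every equilibrium of every such economy. Indeed, an equilibrium $\lambda$ remains one when $\theta_{it}$ is moved linearly to the constant shares $C_i(\lambda)$. At the end of this path, $J=\Id+(\gamma-1)K$ modulo constants, which has positive determinant. Nonvanishing along the path gives $\det J>0$, and Lemma~\ref{lem:index} applies.

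Suppose, then, that along a sequence $R\to\infty$ there are equilibria with $Ja=0$ and $a$ nonconstant. Use the units of Section~\ref{subsec:estimates}, and normalize
\[
\sum_i\lambda_ia_i=0,\qquad\sum_i\lambda_i\rho_i|a_i|=1 .
\]
With $w=\gamma v$, the equation $Ja=0$ reads
\begin{equation}\label{eq:kernel}
a_i=\sT_iw-(1-\eps)\sS_iw .
\end{equation}

\emph{Step 1: weighted endowments.}
Define a probability on types and dates by $\nu_{it}=\lambda_i\rho_i\pi_t\theta_{it}/C_i$. By \eqref{eq:spending}, its date marginal satisfies
\begin{equation}\label{eq:nu}
(1-O(\delta))\,m\pi_t\le\nu_t\le2Rm\,\pi_t .
\end{equation}
With $\ell'=\ell+\sqrt\ell$, Lemma~\ref{lem:tails} gives
\begin{equation}\label{eq:nutail}
\sum_{t>\ell'}\nu_t(1+t)^3e^{2\delta t}=o(m).
\end{equation}
For $t\le\ell'$ we have $g_t=t(1+O(1/\ell))$. So the moments $N_k:=\sum_t\nu_tg_tt^{k-1}$ are $O(\ell^k)$ for $k=1,2,3$. Set
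\[
M:=1+N_1-(1-\eps)\sum_i\lambda_i\rho_i\sS_ig=1+N_1-\bar t+O(\delta).
\]
We have $\bar t\le1+O(\delta)$, and $N_1\ge m\bar t-O(\delta)$ by \eqref{eq:nu}. Hence $M\ge\max\{N_1,m\}-O(\delta)$. Since $\delta=o(m)$, this and \eqref{eq:nutail} give
\begin{equation}\label{eq:M}
\tfrac13(N_1+m)\le M\le1+N_1,\qquad N_2=O(\ell M),\qquad N_3=O(\ell^2M).
\end{equation}
In particular, $c:=N_2/(\ell M)$ is bounded.

\emph{Step 2: reduction to two moments of $a$.}
Put $z_i=\eps\rho_i/\delta\in(0,1]$ and
\[
\xi=\sum_i\lambda_i\rho_ia_i,\qquad\zeta=\sum_i\lambda_i\rho_iz_ia_i .
\]
Both are at most one in absolute value. Taylor's formula gives, for all $t\ge0$,
\[
w_t=\frac\gamma{L_t}\sum_i\lambda_ia_i\big(e^{-\eps\rho_it}-1\big)
=g_t\Big(-\xi+\frac\delta2\zeta t+O(\delta^2t^2)\Big).
\]
Multiply \eqref{eq:kernel} by $\lambda_i\rho_i$, sum over $i$ and use \eqref{eq:spending}. The result is
\[
M\xi=\frac\delta2\zeta N_2+O(\delta^2N_3+\delta).
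\]
By \eqref{eq:delta} and \eqref{eq:M}, $\xi=\frac\delta2\zeta c\ell+O(\ell^{-2})$. Thus
\[
w_t=\frac\delta2\zeta g_t(t-c\ell)+O\big(g_t(\ell^{-2}+\delta^2t^2)\big).
\]
The error term has $\nu$-mean $O(1/\ell)$, and $\sS_i|w|=O(1/\ell)$. Returning to \eqref{eq:kernel}, we obtain
\begin{equation}\label{eq:reduced}
\lambda_i\rho_ia_i=\frac\delta2\zeta\sum_t\nu_{it}g_t(t-c\ell)+\eta_i,
\qquad\sum_i|\eta_i|=O(1/\ell).
\end{equation}
Summing absolute values gives $1\le O(|\zeta|)+O(1/\ell)$, so $|\zeta|$ is bounded away from zero. Now multiply \eqref{eq:reduced} by $z_i$, sum over $i$ and divide by $\zeta$. Using \eqref{eq:delta}, we find
\begin{equation}\label{eq:gain}
1\le\frac{\Lambda m}{2\ell^2}\sum_t\nu_tg_t(t-c\ell)_++O(1/\ell).
\end{equation}

\emph{Step 3: the limit.}
Pass to a subsequence along which $m\to m_*$, $c\to c_*$, and the law of $t/\ell$ under $\nu$ converges to some $\nu_*$. By \eqref{eq:nutail}, $\nu_*$ is a probability on $[0,1]$ and moments up to order two converge. By \eqref{eq:nu} and Lemma~\ref{lem:tails}, $\nu_*(\{0\})\ge m_*$.

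The inequality $N_2\le c\ell(1+N_1)$ becomes $\int x^2d\nu_*\le c_*\int x\,d\nu_*$. Hence \eqref{eq:gain} and Lemma~\ref{lem:extremal} give
\[
1\le\frac{\Lambda m_*}2\int x(x-c_*)_+\,d\nu_*
\le\frac{\Lambda\,m_*(1-m_*)}{2\varphi^5}\le\frac\Lambda{8\varphi^5}<1,
\]
a contradiction.
\end{proof}

\subsection{Sorted multiplicity above the threshold}

The construction follows the equality cases of the preceding proof.

\begin{proposition}\label{prop:above}
Let $\Lambda>8\varphi^5$. For all sufficiently large $R$ and $\gamma=R(\log R)^2/\Lambda$, some sorted balanced economy with three types and dispersion $R$ has more than one equilibrium.
\end{proposition}

\begin{proof}
Set
\[
(x_1,x_2,x_3)=(1,\varphi^{-2},0),\qquad
(\alpha_1,\alpha_2,\alpha_3)=\tfrac12(\varphi^{-2},\varphi^{-1},1),
\]
and
\[
m=\sum_i\alpha_iR^{-x_i},\qquad\rho_i=mR^{x_i},\qquad\lambda_i=\alpha_i/\rho_i .
\]
Then $\sum_i\lambda_i=\sum_i\lambda_i\rho_i=1$, $m\to1/2$ and $\delta\ell^2\to\Lambda/2$. Take a constant aggregate endowment and the infinite set of dates $0,r,2r,\ldots$, with any $r\in(0,1]$. The discount factors are $\beta_i=e^{-r\rho_i}$, so they can be placed as close to one as desired.

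Lay out the dates in order as consecutive subintervals of $[0,1]$ with lengths $\pi_t$. Give the first portion, of length $C_3$, to type 3. Give the next, of length $C_2$, to type 2, and the rest to type 1. Let $\theta_{it}$ be the fraction of date $t$ given to type $i$. Then $\lambda$ is an equilibrium, and for large $R$ the economy is sorted. We show that $\det J<0$.

Chebyshev's sum inequality gives $L_{t+t'}\ge L_tL_{t'}$, so $p_{t+t'}\ge e^{-t}p_{t'}$. Hence $\sum_{t>\tau}\pi_t\ge e^{-\tau-1}$ at each date $\tau$. By \eqref{eq:spending}, $C_i$ is of exact order $R^{-x_i}$. It follows that type $i\in\{1,2\}$ owns only dates $t\ge x_i\ell-O(1)$. By Lemma~\ref{lem:tails}, dates beyond $x_i\ell+\sqrt\ell$ contribute $o(1)$ to $\sT_i((1+t)^3e^{2\delta t})$. Therefore, for $k=1,2,3$,
\begin{equation}\label{eq:owned}
\sT_i(gt^{k-1})=(x_i\ell)^k(1+o(1))\quad(i=1,2),\qquad\sT_3(gt^{k-1})=O(1).
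\end{equation}

Represent $\R^3/\R\mathbf1$ by vectors with $a_3=0$. The functionals
\[
\sD_i=\sT_i-\sT_3-(1-\eps)(\sS_i-\sS_3)
\]
vanish on constants, and $(Ja)_i-(Ja)_3=a_i-\sD_i(\gamma v)$. Also,
\[
\gamma(v_t-v_0)=-\sum_{j=1}^2a_j\alpha_jf_j(t),\qquad
f_j(t):=\frac{L_t-e^{-\eps\rho_jt}}{\eps\rho_jL_t}.
\]
With $H_{ij}=\sD_if_j$ for $i,j\in\{1,2\}$, we obtain
\[
\det J=1+\alpha_1H_{11}+\alpha_2H_{22}+\alpha_1\alpha_2\det H .
\]
We have $0\le1-L_t\le\eps t$, $\eps\rho_1=\delta$ and $\eps\rho_2=\delta R^{x_2-1}$. Hence
\[
f_1=g_t\Big(1-\frac\delta2t+O(\delta^2t^2+R^{-1})\Big),\qquad
f_2=g_t\Big(1+O\big(R^{-x_2}(1+t)\big)\Big).
\]
By \eqref{eq:spending} and \eqref{eq:owned}, $H_{i2}/\ell\to x_i$ and $H_{i2}-H_{i1}\to\Lambda x_i^2/4$. Subtracting the second column of $H$ from the first gives $\det H/\ell\to-\frac\Lambda4x_2(1-x_2)$. Thus
\[
\frac{\det J}\ell\longrightarrow\alpha_1+\alpha_2x_2-\frac\Lambda4\alpha_1\alpha_2x_2(1-x_2)
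=\frac1{2\varphi}\Big(1-\frac\Lambda{8\varphi^5}\Big)<0 .
\]
Lemma~\ref{lem:index} completes the proof.
\end{proof}

\begin{theorem}[The uniqueness threshold]\label{thm:threshold}
For balanced economies, $\varphi^2<R^*(\gamma)<\infty$ at every $\gamma>2$, and
\[
\lim_{\gamma\to\infty}\frac{(\log\gamma)^2}{\gamma}R^*(\gamma)
=\lim_{\gamma\to\infty}\frac{(\log\gamma)^2}{\gamma}R_s^*(\gamma)=8\varphi^5 .
\]
\end{theorem}

\begin{proof}
Condition \eqref{eq:condition} holds strictly at $R=\varphi^2$. The first claim therefore follows from Theorem~\ref{thm:criterion} and Proposition~\ref{prop:finite}.

Let $R_\Lambda(\gamma)>1$ solve $R(\log R)^2=\Lambda\gamma$, so that $R_\Lambda(\gamma)\sim\Lambda\gamma/(\log\gamma)^2$. If $0<\Lambda<8\varphi^5<\Lambda'$, Propositions~\ref{prop:below} and~\ref{prop:above} give
\[
R_\Lambda(\gamma)\le R^*(\gamma)\le R_s^*(\gamma)\le R_{\Lambda'}(\gamma)
\]
for all large $\gamma$. Let $\Lambda$ and $\Lambda'$ tend to $8\varphi^5$.
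\end{proof}

\begin{corollary}[High curvature restores uniqueness]
Fix $0<\underline\beta\le\overline\beta<1$. There is $\gamma_0$ such that every balanced economy with $G\ge1$, discount factors in $[\underline\beta,\overline\beta]$ and $\gamma\ge\gamma_0$ has a unique equilibrium.
\end{corollary}

\begin{proof}
The dispersion is at most $\log\underline\beta/\log\overline\beta$, while $R^*(\gamma)\to\infty$.
\end{proof}

\subsection{Two types and three dates}

The three types in Proposition~\ref{prop:above} cannot be reduced to two.

\begin{proposition}[Two types]\label{prop:two}
Every balanced economy with $I=2$ and $\gamma>2$ has a unique equilibrium.
\end{proposition}

\begin{proof}
Equal rates are covered by Theorem~\ref{thm:criterion}, so let $\rho_1>\rho_2$. At an equilibrium take $a=(0,1)$. Since $\sum_iC_i(Ja)_i=0$, it suffices to show that $(Ja)_1<0$. This gives $\det J=(Ja)_2-(Ja)_1>0$.

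With integer dates, let $Q_t=\lambda_2+\lambda_1e^{-\eps(\rho_1-\rho_2)t}$ and $k_t=Q_t-Q_{t+1}$. Then $v_t=\lambda_2/Q_t\ge\lambda_2$ and $\pi_ts_{1t}\propto e^{-\rho_2t}k_tQ_t^{\gamma-1}$. Thus $(Ja)_1\le(\gamma-1)\sS_1v-\gamma\lambda_2$. The right side is negative if
\begin{equation}\label{eq:two}
\sum_te^{-\rho_2t}k_t\Big(Q_t^{\gamma-1}-(\gamma-1)Q_t^{\gamma-2}(1-Q_t)\Big)>0 .
\end{equation}
Convexity and $k_t\le k_{t-1}$ give $(\gamma-1)k_tQ_t^{\gamma-2}\le Q_{t-1}^{\gamma-1}-Q_t^{\gamma-1}$ for $t\ge1$. Since $1-Q_t=\sum_{j<t}k_j$, we have for every $n$
\[
\sum_{t\le n}(\gamma-1)k_tQ_t^{\gamma-2}(1-Q_t)
\le\sum_{j<n}k_j\big(Q_j^{\gamma-1}-Q_n^{\gamma-1}\big)<\sum_{t\le n}k_tQ_t^{\gamma-1}.
\]
So all partial sums in \eqref{eq:two} are positive when the decreasing factor $e^{-\rho_2t}$ is omitted. Summation by parts proves \eqref{eq:two}.
\end{proof}

The two-date sorting theorem of \citep{LoiMatta2026} allows all positive discount factors and aggregate endowments. At that level of generality, one more date is enough for it to fail. The example uses symmetry, as do the two-good examples of \citet{TodaWalsh2017}.

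\begin{proposition}[Three dates]\label{prop:three}
For every $\gamma>2$, some sorted economy with three dates and three types, not balanced, has at least three equilibria.
\end{proposition}

\begin{proof}
Choose $\sigma>1$ with $c:=(\sigma+\sigma^{-1})/2>\gamma^2/(\gamma-2)^2$. Let $\beta=(\sigma^{-\gamma},1,\sigma^\gamma)$ and $(E_0,E_1,E_2)=(1,\mu^{1/(1-\gamma)},1)$, with $\mu>0$. Types 3, 2 and 1 own dates 0, 1 and 2 respectively. For $z>0$ and $\lambda\propto(z\sigma/2,\,1,\,z/(2\sigma))$,
\[
\pi\propto\big((1+cz)^\gamma,\ \mu(1+z)^\gamma,\ (1+cz)^\gamma\big).
\]
By symmetry, $C_1=C_3$ and $W_1=W_3$. Equilibrium therefore reduces to $C_2=W_2$, which is
\[
\mu=\frac2z\Big(\frac{1+cz}{1+z}\Big)^{\gamma-1}.
\]
The right side tends to $\infty$ as $z\to0$ and to $0$ as $z\to\infty$. Its elasticity at $z=c^{-1/2}$ is $-1+(\gamma-1)(\sqrt c-1)/(\sqrt c+1)>0$. Taking $\mu$ equal to its value there gives at least three solutions.
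\end{proof}

\section{Economic interpretation of the threshold}\label{sec:econ}

Multiplicity requires a transfer of wealth to move prices enough to pay for itself. High curvature has two effects on this feedback. Substitution is weak, so prices react strongly to a shift in demand. But consumption shares drift only at rates of order $\Delta/\gamma$, so types spend in similar ways over the dates that carry most of the value. Discounting limits those dates to a span of order $1/\rl$. In Lemma~\ref{lem:hardy} the two effects offset each other, and the ratio $\Delta/\rl$ is what remains.

A heuristic limit explains why the threshold then grows with $\gamma$. The market discount rate is an average of the individual ones, as in \citet{GollierZeckhauser2005}. For very large $\gamma$, consumption shares and this average $r=\sum_i\lambda_i\rho_i$ are nearly constant. In continuous time with an infinite horizon, the budget constraints become $\lambda_i=r\int_0^\infty\theta_i(t)e^{-rt}dt$. Therefore
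\[
\sum_i\rho_i\int_0^\infty\theta_i(t)e^{-rt}\,dt=1 .
\]
The left side decreases in $r$ for any endowments. A change in the level of interest rates cannot sustain itself.

Multiplicity must instead use the slope of the yield curve. In Proposition~\ref{prop:below}, $\xi$ is the change in the level and $\zeta$ governs the change in the slope. Sorting stabilizes the level, because a transfer to impatient types raises interest rates and lowers the value of their late endowments. With two dates there is nothing else to stabilize. With more dates, a transfer from the middle type to the two extreme types raises the prices of early and late goods relative to intermediate ones. Under sorting, the extreme types own exactly those goods.

\section{Concluding remarks}\label{sec:conclusion}

With complete markets, common beliefs and a common HARA utility, a bound on the dispersion of positive effective discount rates gives global uniqueness at any horizon and for any distribution of endowments. In balanced economies some such bound is needed at every $\gamma>2$. The best one grows like $8\varphi^5\gamma/(\log\gamma)^2$, with or without sorting.

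Three questions remain open. First, we have not determined $R^*(\gamma)$ at any fixed $\gamma>2$. We do not claim that \eqref{eq:condition} is sharp, and \eqref{eq:asymptotic} should not be read as a numerical estimate at moderate curvature. Second, our examples are both sorted and balanced only for large $\gamma$, so we do not know whether $R^*_s(\gamma)$ is finite for every $\gamma>2$. Third, the proofs use a common curvature throughout, and types that differ in risk aversion as well as patience would require a different argument.

\end{document}
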